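# THE EXPONENTS OF UNIFORM WEAK SHARP MINIMA FOR CONVEX QUADRATIC MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yang and Zheng introduced weak sharp minima that hold uniformly over all Pareto optimal values. This paper asks how much of the Hölder exponent is lost by requiring uniformity. We treat finite-dimensional problems with convex quadratic objectives, linear constraints and the natural order, and all estimates are on bounded sets. At a single Pareto optimal value the best exponent is a power of $1/2$. We prove that the possible best uniform exponents are exactly $1$ and the rational numbers in $(0,1/2]$. Each of them occurs in a problem that has exponent $1$ at every single Pareto optimal value. With two objectives the possible uniform exponents are exactly $1$, $1/2$, $1/4$ and $k/(2k+1)$, $k\ge1$. With $n\ge2$ objectives they are $1$, all rational numbers in $[2^{1-n},1/2]$, and the terms of a sequence increasing from $2^{-n}$ to $2^{1-n}$.

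**Key words.** Multiobjective optimization, uniform weak sharp minima, convex quadratic function, Hölder error bound.

**AMS subject classifications.** 90C20, 90C29, 90C31

## 1. Introduction and main results

A scalar problem has weak sharp minima when the excess of the objective over its optimal value controls the distance to the solution set (cf. [4]). If the control is through a power of the excess, the exponent measures the accuracy of approximate solutions. A multiobjective problem usually has a continuum of optimal values, and one may ask for such an estimate at each of them separately or at all of them together. This paper compares the two exponents.

Let $X=\mathbb R^m$. Let $f_1,\dots,f_n$ be convex polynomials of degree at most two on $X$, and let $\varphi_1,\dots,\varphi_\nu$ be affine. Consider

$$\text{(QMOP)}\qquad \mathbb R^n_+\text{-}\min f(x):=(f_1(x),\dots,f_n(x))\quad\text{subject to }\varphi_1(x)\le0,\dots,\varphi_\nu(x)\le0 .$$

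We write $\Omega$ for the feasible set, $S$ for the Pareto solution set, which is assumed nonempty, and $V:=f(S)$. For $y\in V$ put $S(y):=\Omega\cap f^{-1}(y)$ and

$$\psi(x,y):=\sum_{i=1}^n[f_i(x)-y_i]_++\sum_{j=1}^\nu[\varphi_j(x)]_+ .$$

For linear and piecewise linear problems, the distance to the whole solution set was estimated by Deng and Yang [5] and by Zheng and Ng [13]. Hu, Yang and Zheng [8] proposed to estimate $d(x,S(y))$ by $\psi(x,y)$ with one constant for all $y$. They proved that this is always possible for convex piecewise linear problems, and they suggested quadratic objectives as a next case. There a Hölder exponent is needed even when $n=1$, so we extend their notion as follows.

**Definition 1.1.** *A number $\theta\in(0,1]$ is admissible on $A\subset V$ if for every $r>0$ there exists $\kappa>0$ such that*

$$\kappa\, d(x,S(y))\le\psi(x,y)^\theta\qquad\forall x\in rB_X,\ \forall y\in A\cap rB_{\mathbb R^n}.$$

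*Let $\alpha(y)$ be the supremum of the numbers admissible on $\{y\}$. The pointwise exponent of (QMOP) is $\alpha:=\inf_{y\in V}\alpha(y)$. The uniform exponent $\gamma$ is the supremum of the numbers admissible on $V$.*

Clearly $\gamma\le\alpha$. The suprema turn out to be attained, so the uniform bounded weak sharp minima of [8] correspond to $\gamma=1$.

For fixed $y$ the estimate is an error bound for one convex quadratic system. Wang and Pang [11] proved such a bound with an exponent that is a power of $1/2$. Yi, Li and Pong [12] recently obtained the analogous bound, with a power of $1/d$, for convex polynomials of degree $d$. The constants in these results may depend on $y$. In vector optimization, Bednarczuk [3] derived sharpness with a common constant from strong pseudomonotonicity, and Jiao, Lee and Pham [9] derived Hölder weak sharp minima from nondegeneracy at infinity. As far as we know, the possible values of $\gamma$ have not been studied.

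The fixed-value theory suggests that $\gamma$ is also a power of $1/2$, but a planar example shows otherwise. Let

$$f(u,v)=\big(u^2,\ (u-1)^2+v^2\big),\qquad\Omega=\{(u,v):0\le v\le u\}.$$

Then $S=[0,1]\times\{0\}$. For small $s>0$, the point $x=(s,s)$ and the value $y=f(s-s^2,0)$ satisfy $\psi(x,y)\le2s^3$ and $d(x,S(y))\ge s$. We shall see that $\alpha=1/2$ and $\gamma=1/3$ here.

Section 2 collects the estimates we need. In Section 3 we determine all pairs $(\alpha,\gamma)$ when the numbers of objectives, variables and constraints are unrestricted. They are $(1,1)$ and

$$(2^{-d},\gamma)\quad\text{with }d\in\{0,1,2,\dots\},\quad\gamma\in\mathbb Q,\quad0<\gamma\le\min\{2^{-d},1/2\}.\tag{1.1}$$

In particular, exponent $1$ at every Pareto optimal value gives no positive lower bound for $\gamma$.

Next we fix the number of objectives. Let $\Sigma_n$ be the set of uniform exponents of all problems (QMOP) with $n$ objectives, in any dimension and with any number of constraints. In Section 4 we determine all pairs $(\alpha,\gamma)$ for $n=2$ and obtain

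$$\Sigma_2=\Big\{\frac14\Big\}\cup\Big\{\frac13,\frac25,\frac37,\frac49,\dots\Big\}\cup\Big\{\frac12,1\Big\}.$$

In Section 5 we prove, for every $n\ge2$, that

$$\Sigma_n=\{\gamma_{n,0},\gamma_{n,1},\dots\}\cup\big(\mathbb Q\cap[2^{1-n},1/2]\big)\cup\{1\},\tag{1.2}$$

where $2^{-n}=\gamma_{n,0}<\gamma_{n,1}<\cdots$ are rational numbers tending to $2^{1-n}$. Thus, for $n\ge3$, the set changes from discrete to dense exactly at $2^{1-n}$. We do not list all the $\gamma_{n,j}$ explicitly when $n\ge3$.

## 2. Weighted sums and extremal sequences

Write $f_i(x)=q_i(x)+\langle b_i,x\rangle+c_i$, where $q_i(x)=\langle Q_ix,x\rangle$ and $Q_i$ is symmetric positive semidefinite. Then

$$f_i(z+h)-f_i(z)=\langle\nabla f_i(z),h\rangle+q_i(h).\tag{2.1}$$

Put

$$L_i:=\ker Q_i\cap b_i^\perp,\qquad f_\lambda:=\sum_i\lambda_if_i,\qquad\rho(x,z):=\max_i\,[f_i(x)-f_i(z)]_+ .$$

The function $f_i$ is invariant under translations by $L_i$. The function $\rho$ satisfies the triangle inequality and is Lipschitz on bounded sets.

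The notation $s\lesssim t$ means $s\le Ct$, where $C$ may depend on the problem and on a bounded set containing the points considered. We write $s\asymp t$ if $s\lesssim t\lesssim s$.

We shall often use Hoffman's theorem [7]: for every matrix $G$ there is a constant $C$ such that $d(x,\{u:Gu\le g\})\le C\|[Gx-g]_+\|$ for all $x$ and all $g$ for which this set is nonempty.

We begin with a reduction. Let $L:=\bigcap_iL_i$, and let $\pi$ be the orthogonal projection onto $L^\perp$. If $z\in S$ and $x\in S(f(z))$, then $f_i((x+z)/2)=f_i(z)-q_i(x-z)/4$. Pareto optimality forces $Q_i(x-z)=0$, and then $\langle b_i,x-z\rangle=0$. Hence $S(f(z))=\Omega\cap(z+L)$. Hoffman's theorem gives three facts.

- For $x\in\Omega$ and $z\in S$, one has $d(x,S(f(z)))\asymp\|\pi x-\pi z\|$.
- Every bounded subset of $\pi(\Omega)$ is the image of a bounded subset of $\Omega$.
- Every $x$ is within $O(\psi(x,y))$ of $\Omega$, so Definition 1.1 need only be tested at feasible points.

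Replacing $(X,\Omega)$ by $(L^\perp,\pi(\Omega))$ therefore preserves all exponents. **From now on we assume $L=\{0\}$.** Our examples all satisfy this assumption.

Now $\{x\in\Omega:f(x)\le f(z)\}=\{z\}$ for $z\in S$. All nonempty sets $\{x\in\Omega:f(x)\le y\}$ have the same recession cone, so they are compact. Consequently, for each $u\in\Omega$ there is $z\in S$ with $f(z)\le f(u)$, and $z$ is bounded when $u$ is. Moreover, $\theta$ is admissible on $V$ if and only if

$$\|x-z\|\lesssim\rho(x,z)^\theta\quad\text{on bounded subsets of }\Omega\times S.\tag{2.2}$$

Admissibility on $\{f(z)\}$ is the same condition with $z$ fixed.

The first lemma follows from standard real algebraic geometry. What matters is that it does not involve the number of polynomials. See [1] for Łojasiewicz inequalities with this feature.

**Lemma 2.1.** *For all positive integers $p\ge2$ and $D$ there is a finite set $\Gamma(p,D)\subset\mathbb Q$ with the following property. Let $W\subset\mathbb R^p$ be described by a finite Boolean combination of polynomial inequalities of degree at most $D$, and let*

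$$\omega(t):=\sup\{w:(t,w,\xi)\in W\text{ for some }\xi\}.$$

*If $0<\omega(t)<\infty$ along a sequence $t\downarrow0$, then $\omega(t)\asymp t^\theta$ as $t\downarrow0$ for some $\theta\in\Gamma(p,D)$.*

*Proof.* Eliminate the coordinates of $\xi$ by cylindrical algebraic decomposition [2, Chapters 5 and 11]. Each step forms coefficients and subresultant coefficients from at most two polynomials at a time. The resulting polynomials in $(t,w)$ thus have degree at most some $D'=D'(p,D)$.

For small $t>0$ the graph of $\omega$ is a section of the decomposition, so $P(t,\omega(t))=0$ for a nonzero $P$ of degree at most $D'$. By Puiseux's theorem, $\omega(t)\sim ct^\theta$ with $c>0$. Two distinct monomials of $P$ must have the same order along this graph. Hence $\theta$ is a quotient of integers of absolute value at most $D'$. $\square$

**Lemma 2.2.** *Let $\lambda_1\ge\dots\ge\lambda_n>0$, let $z$ minimize $f_\lambda$ on $\Omega$, and let $x\in\Omega$. Put $\varepsilon:=\rho(x,z)$, $d_0:=0$ and $d_k:=d(x-z,L_1\cap\dots\cap L_k)$. For $x,z$ in a bounded set, one has*

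$$d_l^2\lesssim\frac{\lambda_k}{\lambda_l}(\varepsilon+d_{k-1})\qquad(1\le k\le l\le n),\tag{2.3}$$

*with a constant independent of $\lambda$.*

*Proof.* By Hoffman's theorem there is $x'\in\Omega$ with $h:=x'-z\in\bigcap_{i<k}L_i$ and $\|x'-x\|\lesssim d_{k-1}$. Put $\Delta_i:=f_i(x')-f_i(z)$. Then $\Delta_i=0$ for $i<k$, and $\Delta_i\lesssim\varepsilon+d_{k-1}$ for all $i$. Optimality of $z$ and (2.1) give

$$\sum_{i\ge k}\lambda_i\Delta_i\ge\sum_{i\ge k}\lambda_iq_i(h)\ge0 .$$

Let $t$ be the right side of (2.3). It follows that $q_i(h)+|\Delta_i|\lesssim t$ for $k\le i\le l$.

We may assume $t\le1$, since $d_l$ is bounded. Then $\|Q_ih\|\lesssim\sqrt t$. The identity $\Delta_i=\langle b_i,h\rangle+2\langle Q_ih,z\rangle+q_i(h)$ gives $|\langle b_i,h\rangle|\lesssim\sqrt t$. Therefore $d_l\lesssim\sqrt t+d_{k-1}\lesssim\sqrt t$. $\square$

The next proof uses the augmented Tchebycheff scalarization of [10].

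**Lemma 2.3.** *The set $S$ is closed, and (2.2) holds with $\theta=2^{-n}$. For $z$ in a bounded subset of $S$ and all small $\tau>0$, there exist $\lambda\in[\tau,2]^n$ and a minimizer $z_\tau$ of $f_\lambda$ on $\Omega$ such that $\|z_\tau-z\|\lesssim\tau^{2^{-n}}$.*

*Proof.* Let $z_\tau$ minimize

$$\max_i\,(f_i(u)-f_i(z))+\tau\sum_i(f_i(u)-f_i(z))$$

over $u\in\Omega\cap(z+B_X)$. The minimum is at most $0$, so $\rho(z_\tau,z)\lesssim\tau$. If $\|z_\tau-z\|<1$, the subdifferential formula for a maximum shows that $z_\tau$ minimizes some $f_\lambda$ on $\Omega$ with $\tau\le\lambda_i\le1+\tau$.

For fixed $z$ we have $z_\tau\to z$, because $S(f(z))=\{z\}$. Order the weights and apply (2.3) successively with $l=k=1,\dots,n$. This gives $\|x-z_\tau\|\lesssim\rho(x,z_\tau)^{2^{-n}}$, with a constant depending only on the bounded set. Letting $\tau\to0$ proves (2.2).

This inequality extends by continuity to $z\in\operatorname{cl}S$, and it implies that such a $z$ is a Pareto solution. Applied to $x=z_\tau$, it gives $\|z_\tau-z\|\lesssim\tau^{2^{-n}}$. In particular $\|z_\tau-z\|<1$ for all small $\tau$, uniformly for bounded $z$. $\square$

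We call a bounded sequence of pairs $(x,z)\in\Omega\times S$ *extremal* if

$$0<\varepsilon:=\rho(x,z)\to0\quad\text{and}\quad\|x-z\|\asymp\varepsilon^\gamma .$$

The sequence index will be suppressed.

**Proposition 2.4.** *The number $\gamma$ is rational, satisfies $\gamma\ge2^{-n}$, and is admissible on $V$. If $\gamma<1$, an extremal sequence exists.*

*Proof.* For large $r$ let

$$\omega_r(t):=\max\{\|x-z\|:x\in\Omega\cap rB_X,\ z\in S\cap rB_X,\ \rho(x,z)\le t\}.$$

If $\omega_r$ vanishes near $0$, put $\theta_r:=1$. Otherwise, since $S$ is semialgebraic, Lemma 2.1 gives $\omega_r(t)\asymp t^{\theta_r}$, with $\theta_r$ in a finite subset of $\mathbb Q$ independent of $r$.

Thus $\gamma=\min\{1,\min_r\theta_r\}$ is rational and admissible, and $\gamma\ge2^{-n}$ by Lemma 2.3. If $\gamma=\theta_r<1$, the maximizers defining $\omega_r(t)$ form an extremal sequence as $t\downarrow0$. $\square$

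The error bound in the next proposition is essentially that of Wang and Pang [11]. We give a proof because we need the exponent to be exact.

**Proposition 2.5.** *Let $z\in S$, let $T$ be the tangent cone of $\Omega$ at $z$, and put*

$$T_0:=\{h\in T:\langle\nabla f_i(z),h\rangle\le0\ \ \forall i\}.$$

*Then $\alpha(f(z))=2^{-d}$ for some $d\in\{0,\dots,n\}$, and this number is admissible on $\{f(z)\}$. Moreover, $d=0$ if and only if $T_0=\{0\}$.*

*Proof.* Put $g_i:=\nabla f_i(z)$, and define

$$I_k:=\{i:g_i\perp T_k\},\qquad T_{k+1}:=\{h\in T_0:Q_ih=0\ \ \forall i\in I_k\}.$$

The cones decrease and the index sets increase, so both stabilize. Choose $h_k\in\operatorname{ri}T_k$, nonzero if $T_k\ne\{0\}$. Then $\langle g_i,h_k\rangle<0$ for $i\notin I_k$.

If $T_{k+1}=T_k$, then $z+th_k\in\Omega$ and $f(z+th_k)\le f(z)$ for small $t>0$, so $h_k=0$. Hence there is a least $d$ with $T_d=\{0\}$.

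Let $x=z+h\in\Omega$ and $\varepsilon=\rho(x,z)$. Hoffman's theorem gives $d(h,T_0)\lesssim\varepsilon$. If $d(h,T_k)\lesssim\varepsilon^{2^{-k}}$, then

$$q_i(h)\le\varepsilon+|\langle g_i,h\rangle|\lesssim\varepsilon^{2^{-k}}\qquad(i\in I_k).$$

Hoffman's theorem then gives $d(h,T_{k+1})\lesssim\varepsilon^{2^{-k-1}}$. Thus $2^{-d}$ is admissible.

Suppose $d\ge1$. For a large constant $K$ and small $t_d>0$, put $t_{k-1}:=Kt_k^2$ and $h:=\sum_{k<d}t_kh_k$. Then $t_0\le\dots\le t_d$ and $z+h\in\Omega$. Given $i$, let $k\le d$ be the least index with $i\in I_k$. Since $Q_ih_l=0$ for $l>k$, we have $q_i(h)\le Ct_k^2$. If $k\ge1$, we also have $\langle g_i,h\rangle\le-ct_{k-1}$. Here $C,c>0$ do not depend on $K$.

For $K\ge C/c$, (2.1) yields $\rho(z+h,z)\lesssim t_0^2\asymp t_{d-1}^{2^d}\asymp\|h\|^{2^d}$. So no larger exponent is admissible. Finally, $d\le n$ by Lemma 2.3. $\square$

On a face of $\Omega$, the minimizers of weighted sums solve a linear system, as in [6]. When $\gamma<2^{1-n}$, we can choose an extremal sequence for which a rescaled version of this system stays regular in the limit. For $a\in\mathbb R^{n-1}$ put

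$$\lambda(a):=(1,\ a_1,\ a_1a_2,\ \dots,\ a_1\cdots a_{n-1}).$$

**Proposition 2.6.** *Let $n\ge2$ and $\gamma\le\beta<2^{1-n}$, and put $\delta:=2(2^{1-n}-\beta)$. After relabeling the objectives, there exist an extremal sequence $(x,z)$, corresponding vectors $a\in(0,1]^{n-1}$, a face $F$ of $\Omega$, and an analytic map $Z$ from a neighborhood of $0\in\mathbb R^{n-1}$ into $\operatorname{aff}F$, such that:*

(i) *$z=Z(a)\in\operatorname{ri}F$, and $z$ minimizes $f_{\lambda(a)}$ on $\Omega$;*

(ii) *$\|a\|\lesssim\varepsilon^\delta$ and $\lambda_n(a)\gtrsim\varepsilon^{2^n}$;*

(iii) *for every $a$ near $0$, the vector $\nabla f_{\lambda(a)}(Z(a))$ is orthogonal to $E:=\operatorname{span}(F-F)$, and $Z$ is constant if every $\nabla f_i(Z(0))$ is orthogonal to $E$.*

*Proof.* Take an extremal sequence and replace $z$ by the point $z_\tau$ of Lemma 2.3 with $\tau=\varepsilon^{2^n}$. This moves $z$ by $O(\varepsilon)$. By (2.2) with $\theta=\gamma$, the new residual is $\asymp\varepsilon$, so the sequence is still extremal.

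Pass to a subsequence, relabel the objectives and normalize the weights. We may then assume that the weights are $\lambda(a)$ with $a\in(0,1]^{n-1}$ and $\lambda_n(a)\gtrsim\varepsilon^{2^n}$, and that all $z$ lie in the relative interior of one face $F$.

Fix $k<n$. Repeated use of (2.3) with equal indices gives $\varepsilon+d_{k-1}\lesssim\varepsilon^{2^{1-k}}$. The index pair $(k,k+1)$ then gives $d_{k+1}\lesssim a_k^{-1/2}\varepsilon^{2^{-k}}$. Continuing with equal indices and using $a_k\le1$, we obtain

$$\varepsilon^\gamma\asymp d_n\lesssim a_k^{-1/2}\varepsilon^{2^{1-n}}.$$

This proves (ii).

Let $K_0:=E$ and $K_k:=K_{k-1}\cap\ker Q_k$. For $e\in K_k$, optimality of $z$ gives

$$\sum_{i\le k}\lambda_i\langle b_i,e\rangle+\sum_{i>k}\lambda_i\langle\nabla f_i(z),e\rangle=0.$$

Since $z$ is bounded and every $\lambda_{i+1}/\lambda_i$ tends to $0$, we get successively $\langle b_1,e\rangle=\dots=\langle b_k,e\rangle=0$. Thus $K_k\subset L_1\cap\dots\cap L_k$, and in particular $K_n=\{0\}$.

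Put $E_k:=K_{k-1}\cap K_k^\perp$, so that $E=\bigoplus_kE_k$. Dividing the optimality equations for $e\in E_k$ by $\lambda_k$, we see that $u=z$ solves

$$u\in\operatorname{aff}F,\qquad\sum_{i\ge k}a_k\cdots a_{i-1}\langle\nabla f_i(u),e\rangle=0\quad(e\in E_k,\ 1\le k\le n),\tag{2.4}$$

where an empty product is $1$. This is a square linear system whose coefficients are polynomials in $a$.

At $a=0$ its homogeneous part reads $h\in E$ and $Q_kh\perp E_k$ for all $k$. If such an $h$ lies in $K_{k-1}=E_k\oplus K_k$, then $\langle Q_kh,h\rangle=0$, so $h\in K_k$. Hence $h=0$. Therefore (2.4) has a unique solution $Z(a)$ for $a$ near $0$, and $Z$ is analytic. This proves (i).

Multiplying the equations by $\lambda_k(a)$ gives the first part of (iii). The second part follows from uniqueness in (2.4). $\square$

## 3. Pointwise and uniform exponents

We first show that $\gamma$ cannot lie strictly between $1/2$ and $1$.

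**Theorem 3.1.** *If $\alpha=1$, then $S$ is a union of faces of $\Omega$. If $\gamma>1/2$, then $\gamma=1$.*

*Proof.* Since $\alpha\ge\gamma$, Proposition 2.5 shows that either hypothesis gives $\alpha=1$. We may assume that $\Omega$ is not a singleton. For a face $F$, let $T_F$ be the common tangent cone of $\Omega$ at the points of $\operatorname{ri}F$. Define the continuous function

$$\sigma_F(z):=\min_{h\in T_F,\ \|h\|=1}\ \max_i\,\langle\nabla f_i(z),h\rangle\qquad(z\in F).$$

By (2.1),

$$\rho(x,z)\ge\sigma_F(z)\|x-z\|\qquad\forall x\in\Omega,\ \forall z\in\operatorname{ri}F.\tag{3.1}$$

Together with Proposition 2.5, this gives $S\cap\operatorname{ri}F=\{z\in\operatorname{ri}F:\sigma_F(z)>0\}$. This set is open in $\operatorname{ri}F$, and it is closed in $\operatorname{ri}F$ by Lemma 2.3. So $F\subset S$ whenever $\operatorname{ri}F$ meets $S$.

If $\sigma_F>0$ on $F$ for every face $F\subset S$, then (3.1) and compactness give $\gamma=1$. Otherwise there are a face $F\subset S$, a point $z_0\in F$ and a nonzero $h\in T_F$ with $\langle\nabla f_i(z_0),h\rangle\le0$ for all $i$. Choose $\bar z\in\operatorname{ri}F$, and scale $h$ so that $\bar z+h\in\Omega$. For $t\in(0,1]$ we have

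$$z_t:=z_0+t(\bar z-z_0)\in S,\qquad z_t+th\in\Omega,\qquad\rho(z_t+th,z_t)\lesssim t^2 .$$

Hence $\gamma\le1/2$. $\square$

The next construction bounds one coordinate in two ways. One bound improves and the other deteriorates as a parameter $\sigma$ tends to $0$. Their crossing point determines $\gamma$.

**Theorem 3.2.** *For every rational $\theta\in(0,1/2]$ there is a problem (QMOP), with compact feasible set, for which $\alpha=1$ and $\gamma=\theta$.*

*Proof.* Write $\theta=2^{-s}(k+l)/(2k)$ with integers $s,k\ge1$ and $0\le l\le k$. The variables are $\sigma$, $u_0,\dots,u_k$, $\tau_1,\dots,\tau_s$ and $v_1,\dots,v_s$, subject to

$$0\le u_j\le\sigma\le1,\qquad0\le v_i\le\tau_i\le1 .$$

Put $v_0:=u_l$. The linear objectives are $\pm\sigma$, $u_k$, and all of $\pm\tau_i$, $-u_j$, $-v_i$. The quadratic objectives are

$$(u_{j-1}+\sigma)^2-2u_j,\qquad(u_{j-1}-\sigma)^2+2u_j\qquad(1\le j\le k),$$

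$$(v_i+\tau_i)^2-3v_{i-1}\qquad(1\le i\le s).$$

Let $z=(\sigma,u,\tau,v)$ and $x$ be any feasible points. Let $\Delta$ denote increments from $z$ to $x$, and put $\varepsilon:=\rho(x,z)$. The linear objectives give

$$|\Delta\sigma|,\ |\Delta\tau_i|,\ |\Delta u_k|\le\varepsilon,\qquad\Delta u_j,\ \Delta v_i\ge-\varepsilon .$$

We may therefore freeze $\sigma$ and $\tau$ in the quadratic objectives at the cost of $O(\varepsilon)$. Since $\Delta(u_j^2)\ge(\Delta u_j)^2-2\varepsilon$ and $\Delta v_i\ge|\Delta v_i|-2\varepsilon$, these objectives give

$$(\Delta u_{j-1})^2+|\Delta u_j-\sigma\Delta u_{j-1}|\lesssim\varepsilon,\tag{3.2}$$

$$(\Delta v_i)^2+\tau_i|\Delta v_i|\lesssim|\Delta v_{i-1}|+\varepsilon .\tag{3.3}$$

If $\sigma>0$, backward induction in (3.2) gives $|\Delta u_j|\lesssim\varepsilon/\sigma^{k-j}$. If $\sigma=0$, the constraints give $0\le\Delta u_j\le\Delta\sigma\le\varepsilon$. Similarly, (3.3) bounds $|\Delta v_i|$ linearly by $|\Delta v_{i-1}|+\varepsilon$ when $\tau_i>0$, and $0\le\Delta v_i\le\varepsilon$ when $\tau_i=0$. Thus $\|x-z\|\le C_z\varepsilon$ for a constant $C_z$. This proves that $S=\Omega$ and $\alpha=1$.

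Forward induction in (3.2) gives $|\Delta u_l|\lesssim\sigma^l\sqrt\varepsilon+\varepsilon$. Use this bound when $\sigma^{2k}\le\varepsilon$, and use $|\Delta u_l|\lesssim\varepsilon/\sigma^{k-l}$ otherwise. In both cases

$$|\Delta v_0|=|\Delta u_l|\lesssim\varepsilon^{(k+l)/(2k)}.$$

By (3.3), $|\Delta v_i|\lesssim\varepsilon^{2^{-i}(k+l)/(2k)}$. All other increments are $O(\sqrt\varepsilon)$. Hence $\gamma\ge\theta$.

For the reverse inequality, let $\sigma\downarrow0$ and $\tau_i:=\sigma^{2^{-i}(k+l)}$. Take $z=(\sigma,0,\tau,0)$. Let $x$ have the same $\sigma$ and $\tau$, with $u_j=\sigma^{k+j}$ and $v_i=\tau_i$. Substitution gives $\rho(x,z)=\sigma^{2k}$, while $\|x-z\|\ge\tau_s=\rho(x,z)^\theta$. $\square$

**Corollary 3.3.** *The pairs $(\alpha,\gamma)$ of problems (QMOP) are exactly $(1,1)$ and the pairs in (1.1).*

*Proof.* Propositions 2.4 and 2.5 and Theorem 3.1 exclude all other pairs. The problem $f(x)=(x,-x)$ on $\mathbb R$ gives $(1,1)$. For $d\ge1$ consider the standard example

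$$f(x)=(x_1^2,\ x_2^2-x_1,\ \dots,\ x_d^2-x_{d-1}),\qquad\Omega=\mathbb R^d.\tag{3.4}$$

Here $0\in S$, and the points with coordinates $x_i=t^{2^{d-i}}$ show that $\alpha\le2^{-d}$. By Proposition 2.4, $\alpha=\gamma=2^{-d}$.

Given two problems, form their product by using separate variables and listing all objectives. The Pareto set is the product of the Pareto sets, and $\rho$ is the maximum of the two residuals. So each exponent of the product is the minimum of the corresponding exponents. Theorem 3.2 gives the pairs (1.1) with $d=0$, and products with (3.4) give the rest. $\square$

## 4. The biobjective case

The remaining constructions use a Pareto curve that has high-order contact with a hyperplane. Fix $k\ge1$, and for $u\in\mathbb R^k$ and $a\in[0,\infty]$ put

$$G(u):=\sum_{l=1}^kl\,u_l^2,\qquad H(u):=\sum_{l=1}^k(u_l-1)^2,\qquad U(a):=\Big(\frac a{l+a}\Big)_{l=1}^k .$$

Expressions at $a=\infty$ are understood as limits. The point $U(a)$ is the unique minimizer of $(G+aH)/(1+a)$. Hence $U([0,\infty])$ is the Pareto set of $(G,H)$, and every other point is dominated by a point of this curve.

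For $1\le j\le k$, the partial fraction expansion of $a^{j-1}/\prod_{l\le j}(l+a)$ provides a linear form $\ell_j$ such that

$$\ell_j(U(a))=\prod_{l=1}^j\frac a{l+a}\asymp\bar a^{\,j},\qquad\bar a:=\min\{a,1\}.\tag{4.1}$$

**Theorem 4.1.** *The pairs $(\alpha,\gamma)$ of problems (QMOP) with two objectives are exactly*

$$(1,1),\quad\Big(1,\frac12\Big),\quad\Big(\frac12,\frac12\Big),\quad\Big(\frac14,\frac14\Big)\quad\text{and}\quad\Big(\frac12,\frac k{2k+1}\Big),\quad k=1,2,\dots$$

*Proof.* We first prove that no other pair occurs. By Propositions 2.4 and 2.5 and Theorem 3.1, it suffices to treat the case $\gamma<1/2\le\alpha$. Apply Proposition 2.6 with $\beta=\gamma$. The parameter $a$ is now a scalar.

*Step 1: the curve $Z$.* The set of $a>0$ for which $Z(a)$ is a minimizer of $f_1+af_2$ on $\Omega$ is semialgebraic by (2.4), and it accumulates at $0$. It therefore contains all small $a>0$. Since $S$ is closed, $z_0:=Z(0)\in S$. The map $Z$ is not constant, for otherwise the extremal sequence would give $\alpha(f(z_0))\le\gamma$.

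Put $y_i(a):=f_i(Z(a))$. The orthogonality in Proposition 2.6(iii) and its derivative at $0$ give

$$y_1'(a)=-ay_2'(a),\qquad2Q_1Z'(0)+\nabla f_2(z_0)\perp E .$$

Hence $y_2'(0)=-2q_1(Z'(0))$. If this number were zero, then $Q_1Z'(0)=0$. Both gradients at $z_0$ would be orthogonal to $E$, and $Z$ would be constant. Therefore

$$y_2'(0)<0,\qquad y_1'(a)=O(a).\tag{4.2}$$

In particular, $\|Z(a)-z_0\|\asymp a$ and $\rho(Z(a),z_0)\lesssim a^2$. This proves that $\alpha=1/2$.

Along the extremal sequence put $h:=x-z$ and $w:=\|h\|$. Since $\gamma<1/2$, we have $\varepsilon=o(w^2)$. Also $\rho(x,z_0)\lesssim\varepsilon+a^2$, so the estimate with exponent $1/2$ at $z_0$ gives $w\lesssim\sqrt\varepsilon+a$. Combining this with Lemma 2.2, we obtain

$$w\lesssim a,\qquad d(h,L_1)=o(w),\qquad aw^2\lesssim\varepsilon .\tag{4.3}$$

*Step 2: reduction to a fixed direction.* We use a sign-conformal decomposition, as in linear programming. Let $P$ consist of the vectors $p_j:=\nabla\varphi_j$ and a basis of $L_1^\perp$. Along a subsequence, all $h$ lie in one polyhedral cone obtained by prescribing a weak sign for each $\langle p,\cdot\rangle$, $p\in P$.

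Write $h$ as a nonnegative combination of finitely many fixed unit generators of this cone. Along a further subsequence, one generator $e$ has a coefficient $t\gtrsim w$. For each $p\in P$, the number $t\langle p,e\rangle$ lies between $0$ and $\langle p,h\rangle$. Hence $z+te\in\Omega$ and $x-te\in\Omega$, and (4.3) gives $e\in L_1$.

Put $g:=\nabla f_1(z)+a\nabla f_2(z)$ and $s(a):=\langle\nabla f_2(Z(a)),e\rangle$. Testing the optimality of $z$ against these two feasible points gives

$$0\le t\,a\,s(a)=\langle g,te\rangle\le\langle g,h\rangle\le2\varepsilon .\tag{4.4}$$

Define

$$\chi(a):=\min\Big(\{a\}\cup\Big\{\frac{-\varphi_j(Z(a))}{\langle p_j,e\rangle}:\langle p_j,e\rangle>0\Big\}\Big).$$

Feasibility of $z+te$ and (4.3) give $w\lesssim\chi(a)\le a$ along the sequence. Since $\chi$ is a minimum of finitely many analytic functions, $\chi(a)\asymp a^k$ as $a\downarrow0$ for an integer $k\ge1$. By (4.4), $a\,s(a)=o(w)=o(a^k)$ along the sequence. As $s$ is analytic, $s(a)=O(a^k)$ for all small $a$.

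*Step 3: the exponent.* From $w\lesssim a^k$ and (4.3) we get $\varepsilon\gtrsim w^{2+1/k}$. Thus $\gamma\ge k/(2k+1)$.

On the other hand, $x_a:=Z(a)+\chi(a)e$ is feasible, and

$$f_1(x_a)=y_1(a),\qquad f_2(x_a)=y_2(a)+O(a^{2k}).$$

Put $a':=a-Ca^{2k}$ with $C$ large. By (4.2), for small $a$ we have $f_2(x_a)\le y_2(a')$ and $y_1(a)-y_1(a')=O(a^{2k+1})$. Therefore

$$\rho(x_a,Z(a'))\lesssim a^{2k+1},\qquad\|x_a-Z(a')\|\asymp a^k .\tag{4.5}$$

This gives $\gamma=k/(2k+1)$.

*Step 4: all the listed pairs occur.* The problems $(x,-x)$ and $(x^2,x^2)$ on $\mathbb R$ give $(1,1)$ and $(1/2,1/2)$. Problem (3.4) with $d=2$ gives $(1/4,1/4)$.

For $(1,1/2)$, take

$$f(u,v)=(u+(u+v)^2,\ -u),\qquad0\le v\le u .\tag{4.6}$$

Here $S=\mathbb R_+\times\{0\}$. At $(u,0)$ with $u>0$, the cone $T_0$ is given by $h_1,h_2\ge0$ and $(1+2u)h_1+2uh_2\le0$. At the origin it is given by $0\le h_2\le h_1=0$. In both cases $T_0=\{0\}$, so $\alpha=1$. Since $\rho((u,u),(u,0))=3u^2$, we have $\gamma\le1/2$. Equality follows from the first part of the proof.

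Finally, take

$$f(u,v)=(G(u),\ H(u)+v^2),\qquad0\le v\le\ell_k(u).$$

The Pareto solutions are the points $z=(U(a),0)$, $a\in[0,\infty]$. Let $x=(u,v)$ be feasible and put $\varepsilon=\rho(x,z)$. The weights $(1,a)/(1+a)$ and the constraint give

$$\|u-U(a)\|^2+\frac a{1+a}v^2\le\varepsilon,\qquad v\lesssim\bar a^{\,k}+\sqrt\varepsilon .$$

Hence $\alpha\ge1/2$. Use the second inequality when $\bar a^{2k+1}\le\varepsilon$ and the first otherwise. This gives $\gamma\ge k/(2k+1)$.

The curve $Z(a)=(U(a),0)$ satisfies (4.2), so (4.5) holds for $x_a=(U(a),\ell_k(U(a)))$. Thus $\gamma=k/(2k+1)$, and $\alpha=1/2$ by Step 1. $\square$

**Remark.** The case $k=1$ is the example of the introduction. In (4.6), the solution map $S(y)=\{(-y_2,0)\}$ is Lipschitz and $\alpha=1$, yet $\gamma=1/2$. So the inner semicontinuity criterion of [8, Theorem 4.2(ii)] does not extend to quadratic objectives, even if exponent $1$ is assumed at every Pareto optimal value.

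## 5. The case of a fixed number of objectives

We treat the two sides of the threshold $2^{1-n}$ separately.

**Proposition 5.1.** *The set $\Sigma_3$ contains every rational number in $[1/4,1/2)$.*

*Proof.* Write the number as $\theta=k/(2(k+j))$ with $1\le j\le k$. In the notation of Section 4, take variables $(u,t,v)\in\mathbb R^k\times\mathbb R\times\mathbb R$ and objectives

$$f_1=G(u)+t^2,\qquad f_2=H(u)+t^2,\qquad f_3=G(u)+v\ell_j(u)+Kv^2-t,$$

where $K>0$ is large enough that $f_3$ is convex. The constraints are $0\le v\le\ell_k(u)$ and $\ell_j(u)\ge0$.

Replacing a positive $v$ by $0$ decreases $f_3$. It follows that every Pareto solution has the form $z=(U(a),t_0,0)$. Each point $(U(a),0,0)$ is a Pareto solution. Indeed, at a feasible point with no larger objective values, $f_1$ and $f_2$ force $u=U(a)$ and $t=0$, and then $f_3$ forces $v=0$.

Let $z=(U(a),t_0,0)$ lie in a bounded subset of $S$. By separation, $z$ minimizes some $f_\lambda$ on $\Omega$ with $\lambda\ge0$ and $\sum_i\lambda_i=1$. Stationarity in the free variable $t$ gives $\lambda_3=2t_0(\lambda_1+\lambda_2)$, so $\lambda_1+\lambda_2\gtrsim1$. For feasible $x=(u,t,v)$ and $\varepsilon=\rho(x,z)$, (2.1) now gives

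$$\|u-U(a)\|^2+(t-t_0)^2\lesssim\varepsilon .$$

The third objective, the constraints and (4.1) then give

$$v\,\bar a^{\,j}\lesssim\sqrt\varepsilon,\qquad v\lesssim\bar a^{\,k}+\sqrt\varepsilon .$$

Use the second bound when $\bar a^{k+j}\le\sqrt\varepsilon$ and the first otherwise. We obtain $v\lesssim\varepsilon^\theta$, so $\gamma\ge\theta$.

Conversely, for small $a>0$ take $z=(U(a),0,0)$ and $x=(U(a),t,v)$ with

$$v=\ell_k(U(a)),\qquad t=v\ell_j(U(a))+Kv^2 .$$

Then $\rho(x,z)=t^2\asymp a^{2(k+j)}$ and $\|x-z\|\asymp a^k$. Hence $\gamma\le\theta$. $\square$

**Lemma 5.2.** *One has $\Sigma_n\subset\Sigma_{n+1}$. If $\gamma\in\Sigma_n$ and $\gamma\le1/2$, then $\gamma/2\in\Sigma_{n+1}$.*

*Proof.* For the first assertion, repeat an objective. For the second, take a problem with uniform exponent $\gamma$ and minimize $(f_1(x)-t,\dots,f_n(x)-t,t^2)$ over $\Omega\times\mathbb R$. The new Pareto set is clearly contained in $S\times\mathbb R_+$.

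Let $(z,t_0)\in S\times\mathbb R_+$, and let $\varepsilon$ be the new residual of $(x,t)$ relative to $(z,t_0)$. Then

$$t-t_0\le\sqrt\varepsilon,\qquad0\le\max_i(f_i(x)-f_i(z))\le\varepsilon+t-t_0 .$$

Hence $\|x-z\|+|t-t_0|\lesssim\varepsilon^{\gamma/2}$. So the new Pareto set equals $S\times\mathbb R_+$, and $\gamma/2$ is admissible.

For an extremal sequence of the original problem, the residual of $(x,\rho(x,z))$ relative to $(z,0)$ is $\rho(x,z)^2$. So no larger exponent is admissible. $\square$

Below $2^{1-n}$, Proposition 2.6 allows us to replace $Z$ by a Taylor polynomial whose degree does not depend on the dimension. This leads to a finiteness result.

**Theorem 5.3.** *Let $n\ge2$ and $0<\beta<2^{1-n}$. Then $\Sigma_n\cap(0,\beta]$ is finite.*

*Proof.* Consider a problem with $\gamma\le\beta$, and apply Proposition 2.6. Put $M:=2^{n+1}$ and $D:=\lceil M/\delta\rceil\ge M$. These integers depend only on $n$ and $\beta$. Let $\hat z=\hat z(a)$ be the Taylor polynomial of $Z$ at $0$ of degree $D$. Along the extremal sequence,

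$$\|\hat z(a)-z\|\lesssim\varepsilon^M.\tag{5.1}$$

Let $N_F$ be the common normal cone of $\Omega$ at the points of $\operatorname{ri}F$, and let $d_\infty$ denote distance in the maximum norm. For a large constant $C$, define $W$ as the set of

$$(t,w,a,s)\in(0,1]\times\mathbb R\times[0,1]^{n-1}\times\mathbb R^n$$

that satisfy

$$C\lambda_n(a)\ge t^{2^n},\qquad d_\infty(\hat z,F)\le Ct^M,\qquad d_\infty(-\nabla f_{\lambda(a)}(\hat z),N_F)\le Ct^M\tag{5.2}$$

and for which some $h\in X$ satisfies, for all $i$ and $j$,

$$\begin{gathered}w\le\|h\|_\infty\le1,\qquad\varphi_j(\hat z+h)\le Ct,\\ \|Q_i^{1/2}h\|_1\le s_i,\qquad\langle\nabla f_i(\hat z),h\rangle+s_i^2\le Ct .\end{gathered}\tag{5.3}$$

Let $\omega$ be the function associated with $W$ in Lemma 2.1.

*Step 1: $\omega(\varepsilon)\gtrsim\varepsilon^\gamma$ along the extremal sequence.* With $m=\dim X$, take

$$t=\varepsilon,\qquad h=\frac{x-z}m,\qquad w=\|h\|_\infty,\qquad s_i=\|Q_i^{1/2}h\|_1 .$$

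Then $z+h\in\Omega$ and $s_i^2\le mq_i(h)=q_i(x-z)/m$. By (2.1), $\langle\nabla f_i(z),h\rangle+s_i^2\le\varepsilon/m$. Proposition 2.6 and (5.1) now show that (5.2) and (5.3) hold for small $\varepsilon$, provided $C$ is large. We fix such a $C$.

*Step 2: $\omega(t)\lesssim t^\gamma$.* Let $(t,w,a,s)\in W$. The points $\hat z(a)$, $a\in[0,1]^{n-1}$, form a bounded set, so all points chosen below are bounded. Choose $u\in F$ with $\|u-\hat z\|\lesssim t^M$, and choose $z'\in S$ with $f(z')\le f(u)$.

The cone $N_F$ is contained in the normal cone of $\Omega$ at $u$. Convexity and (5.2) therefore give

$$\lambda_n(a)\rho(u,z')\le f_{\lambda(a)}(u)-f_{\lambda(a)}(z')\le\langle-\nabla f_{\lambda(a)}(u),z'-u\rangle\lesssim t^M .$$

Thus $\rho(u,z')\lesssim t^{2^n}$, and Lemma 2.3 gives $\|\hat z-z'\|\lesssim t$.

By (5.3) and Hoffman's theorem, some $x'\in\Omega$ satisfies $\|x'-\hat z-h\|\lesssim t$. Since $q_i(h)\le s_i^2$, (5.3) also gives $\rho(\hat z+h,\hat z)\le Ct$. Hence $\rho(x',z')\lesssim t$, and

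$$w\lesssim\|x'-z'\|+t\lesssim t^\gamma .$$

*Step 3: $W$ has a description of degree at most $(n+1)D$.* The epigraph of the $d_\infty$-distance to a polyhedron is a polyhedron. So (5.2) consists of finitely many polynomial inequalities of degree at most $D+n$.

Split the condition $\|h\|_\infty\ge w$ according to a coordinate and a sign. Then (5.3) becomes a finite union of linear systems $Rh\le r$. In each system, the entries of $[R,r]$ are polynomials of degree at most $D$ in $(t,w,a,s)$. Only the $n$ rows $\nabla f_i(\hat z)$ of $R$ can be nonconstant. Every minor of $[R,r]$ therefore has degree at most $(n+1)D$.

By Farkas' lemma, $Rh\le r$ is unsolvable exactly when some minimal linearly dependent set of rows of $R$ has a dependence $\mu$ with positive coefficients and $\mu^{T}r<0$. By Cramer's rule, this condition is determined by the signs of the minors of $[R,r]$. This proves Step 3.

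By Steps 1 and 2, the exponent of $\omega$ in Lemma 2.1 equals $\gamma$. Hence $\gamma$ belongs to the finite set $\Gamma(2n+1,(n+1)D)$, which depends only on $n$ and $\beta$. $\square$

**Theorem 5.4.** *For every $n\ge2$, formula (1.2) holds with a strictly increasing sequence of rational numbers that starts at $2^{-n}$ and converges to $2^{1-n}$. This sequence contains $2^{2-n}k/(2k+1)$ for every $k\ge1$.*

*Proof.* By Proposition 2.4 and Theorem 3.1, $\Sigma_n\subset\{1\}\cup(\mathbb Q\cap[2^{-n},1/2])$.

Theorem 4.1, Proposition 5.1 and repeated use of Lemma 5.2 show that $\Sigma_n$ contains $1$ and all rational numbers in $[2^{1-n},1/2]$. They also show that it contains $2^{-n}$ and every $2^{2-n}k/(2k+1)$.

Thus $\Sigma_n\cap(0,2^{1-n})$ is infinite and has least element $2^{-n}$. By Theorem 5.3, its elements form an increasing sequence with limit $2^{1-n}$. $\square$

## 6. Conclusions

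For convex piecewise linear problems, uniformity over the Pareto optimal values costs nothing in the exponent [8]. For convex quadratic objectives under linear constraints, Corollary 3.3 describes exactly what it can cost on bounded sets, and Theorems 4.1 and 5.4 show how the number of objectives restricts the loss. An accuracy estimate that must hold, with one constant, for a Pareto optimal value not known in advance is governed by $\gamma$. The pointwise exponent $\alpha$ does not determine it.

Two finer questions remain open for fixed $n\ge3$. One is to list all the terms $\gamma_{n,j}$ in (1.2). The other is to determine which pointwise exponents can accompany a given element of $\Sigma_n$, since the construction in Theorem 3.2 uses a number of objectives that depends on $\theta$.
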